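# The order of the minimax bias in the errors-in-variables model with independent, identically distributed errors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A hyperplane in $d\ge3$ dimensions is to be estimated when all the variables carry independent errors with a common unknown distribution and a fraction $\varepsilon$ of the data is arbitrary. Suppose that the error variance is bounded above, and that the spread of the signal within the hyperplane is bounded below, by fixed constants. We show that the minimax bias over all estimates is of exact order $\min(1,d\varepsilon)$. Under spherical errors it is $O(\varepsilon)$ in every dimension. At small signal-to-noise ratios, a contamination fraction of order $1/d$ makes two orthogonal hyperplanes indistinguishable. The optimal order is attained by a sign estimate with no tuning constants, which is also consistent without moment conditions. If the variance of the signal is also bounded above, by a sufficiently large constant, the order becomes $\min(1,\varepsilon\sqrt d)$. This last result is proved for all $\varepsilon$ when the signal-to-noise ratio exceeds an absolute constant, and otherwise when $d\varepsilon$ is small.

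*Some key words*: Breakdown point; Errors-in-variables; Independent errors; Minimax bias; Orthogonal regression; Robustness.

## 1. INTRODUCTION

This paper is concerned with how robust an estimate of a linear relation can be when the measurement errors are independent but need not be normal. The observations are independent copies of a $d$-dimensional vector $x$, where $d\ge3$ and

$$x=X+u,\qquad a_0'X=\text{constant},\qquad \|a_0\|=1. \tag{1}$$

The signal $X$ is independent of the error $u$. The coordinates of $u$ are independent and identically distributed. Neither distribution is known.

Classical orthogonal regression is consistent under (1) when variances are finite, but one outlier can destroy it. Zamar (1989) defined orthogonal regression M estimates and proved that they are consistent when $u$ is spherically symmetric. At the Gaussian model their maximum bias and breakdown point depend on the signal only through its smallest nonzero eigenvalue, and do not depend on $d$. Independent errors are spherical only if they are normal, however. In his §5 Zamar singled out the independent case as important in practice, and found numerically that the M estimates are then slightly biased when $d=2$. One would like to remove this bias and keep the robustness. We determine how far that is possible.

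Later robust proposals assume normal, spherical or elliptical distributions; see Zamar (1992), Cheng & Van Ness (1992), He & Liang (2000) and Fekri & Ruiz-Gazen (2004). For elliptical data, Chen, Gao & Ren (2018) estimate a scatter matrix with bias $O(\varepsilon)$ in every dimension. Inserting a robust scatter matrix into the classical method is not justified under (1), because such matrices are not additive over independent summands (Nordhausen & Tyler, 2015; Virta, 2018). Nghiem, Byrd & Potgieter (2020) allow unknown symmetric errors, but require an asymmetric signal. A loss of robustness with dimension is familiar for particular families of estimates (Maronna, 1976). The lower bounds below apply to all estimates.

Let $X^*$ be an independent copy of $X$. For $r>0$, let $\mathcal P(r)$ be the class of models (1) in which the error variance is at most one and

$$\operatorname{pr}\{|v'(X-X^*)|\ge r\}\ge\tfrac12\quad\text{for all unit vectors }v\perp a_0. \tag{2}$$

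Thus $r$ is a lower bound on a robust signal-to-noise ratio. Condition (2) holds if $X$ is normal, or has an independent normal summand, with variance at least $2r^2$ in every direction orthogonal to $a_0$. Let $\mathcal P(r,K)$ be the subclass in which $\operatorname{var}(v'X)\le K$ for every unit vector $v$.

If $P$ is the distribution of $x$, its contamination neighbourhood consists of the distributions

$$F=(1-\varepsilon)P+\varepsilon G, \tag{3}$$

where $G$ is arbitrary and $0<\varepsilon<\frac12$. We measure error by $\delta(a,b)=\{1-(a'b)^2\}^{1/2}$, the sine of the angle between the hyperplanes with unit normals $a$ and $b$. The measure $1-|a'b|$ of Zamar (1989) lies between $\delta^2/2$ and $\delta^2$. The maximum bias of a functional $T$ over a class $\mathcal P$, and the minimax bias, are

$$B(T,\mathcal P,\varepsilon)=\sup_{P\in\mathcal P}\ \sup_G\ \delta\{T(F),a_0\},\qquad B^*(\mathcal P,\varepsilon)=\inf_T B(T,\mathcal P,\varepsilon).$$

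No equivariance or continuity is required of $T$.

Section 2 defines a new estimate. Section 3 gives its maximum bias, a matching lower bound, and the corresponding results for signals of bounded variance. Section 4 discusses consequences and limitations. Proofs are in the Appendix.

## 2. THE TRANSPOSITION ESTIMATE

With spherical errors, the noise in the two residuals $a'x$ and $b'x$ is exchangeable, so their sizes can be compared fairly. This fails under (1). However, a square matrix with independent, identically distributed entries has the same distribution as its transpose, and this restores the comparison.

Given $2d$ observations, let $Y$ be the $d\times d$ matrix whose $k$th column is $x_k-x_{d+k}$. The noise in the two numbers $a'Yb$ and $b'Ya$ is exchangeable. If $b=a_0$, only the first contains any signal. For observations drawn from $F$ and unit vectors $a,b$, define

$$W_F(a,b)=E\{\operatorname{sign}(|a'Yb|-|b'Ya|)\},\qquad D_F(a)=\sup_{\|b\|=1}W_F(a,b). \tag{4}$$

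A positive value of $W_F(a,b)$ is evidence that $b$ fits better than $a$. The transposition functional $\hat a(F)$ is a unit vector minimizing $D_F$, or more precisely any limit point of a minimizing sequence.

For a sample of size $n\ge2d$, form $\lfloor n/(2d)\rfloor$ disjoint blocks of $2d$ observations and replace the expectation in (4) by the average over blocks. The criterion then takes finitely many values, and $\hat a_n$ denotes any minimizer. No residual scale is needed, and neither $r$ nor $\varepsilon$ has to be known.

Building an estimate from pairwise tests is an old idea (Birgé, 1983), and comparisons of absolute residuals underlie depth for orthogonal regression (Wellmann & Müller, 2010). Symmetrization by differences is also standard. The new ingredient in (4) is the transposition.

## 3. ASYMPTOTIC AND ROBUSTNESS RESULTS

### 3·1. *Consistency and maximum bias*

Below, $c$ and $C$ denote positive constants whose values may change from place to place. They are absolute unless stated otherwise.

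THEOREM 1. (a) *Let $P$ be any model* (1) *in which $X$ is not concentrated on an affine subspace of dimension $d-2$. No moments are assumed. Then $\hat a(P)=\pm a_0$, and there is a constant $C_P$ such that $\delta\{\hat a(F),a_0\}\le C_P\varepsilon$ for all $F$ in* (3). *For samples from $P$, $\delta(\hat a_n,a_0)$ tends to zero almost surely and is $O_p(n^{-1/2})$.*

(b) *If $d\varepsilon\le c$, then*

$$B\{\hat a,\mathcal P(r),\varepsilon\}\le \frac{Cd\varepsilon}{\min(r,r^2)}.$$

(c) *Let a sample of size $n\ge 2d$ be drawn from $P\in\mathcal P(r)$, and let at most $\varepsilon n$ observations be replaced arbitrarily. For $t\ge1$ put $\varepsilon_n=\varepsilon+(t/n)^{1/2}$. If $d\varepsilon_n\le c$, then $\delta(\hat a_n,a_0)\le Cd\varepsilon_n/\min(r,r^2)$ with probability at least $1-e^{-dt}$.*

Suppose instead that $u$ is spherical, with coordinates of variance at most one. The same proof, applied to single differences $x_1-x_2$, gives an estimate for which (b) holds with $\varepsilon$ in place of $d\varepsilon$.

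### 3·2. *A lower bound for all estimates*

The factor $d$ in Theorem 1 arises because each comparison uses $2d$ observations, any one of which may be an outlier. The next result shows that no estimate can avoid it.

THEOREM 2. *There is an absolute constant $c>0$ with the following property. For every $d\ge3$, $r>0$ and $\varepsilon$, there are two models in $\mathcal P(r)$ whose neighbourhoods* (3) *intersect and whose normals $a_0,a_1$ satisfy*

$$\delta(a_0,a_1)=\min\{1,\ c\,r^{-2}\min(1,d\varepsilon)\}.$$

*Both models have normal signals, and symmetric errors with all moments finite. The minimax bias is at least $\delta(a_0,a_1)/2$.*

Let $\varepsilon^*(r)$ be the infimum of the values of $\varepsilon$ at which two models in $\mathcal P(r)$ with orthogonal normals have intersecting neighbourhoods. It is a breakdown point for the problem itself. Theorems 1 and 2 together give the following.

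COROLLARY 1. *For each $r>0$ there are positive constants $c_r,C_r$ such that, for all $d\ge3$ and all $\varepsilon$,*

$$c_r\min(1,d\varepsilon)\le B^*\{\mathcal P(r),\varepsilon\}\le B\{\hat a,\mathcal P(r),\varepsilon\}\le C_r\min(1,d\varepsilon).$$

*If $r$ is below an absolute constant, then $cr^2/d\le\varepsilon^*(r)\le Cr^2/d$.*

The mechanism is as follows. Let each error have a jump of size about $\sqrt d$ with probability about $1/d$. In a single coordinate the jump is so rare that it can be attributed to contamination. In a normalized sum of all the coordinates, the jumps add a variance of order one. The errors therefore appear to have different variances in different directions. For a normal signal, this leaves the slope unidentified.

### 3·3. *Signals of bounded variance*

In Theorem 2 the signal is very large in some directions. An upper bound on the signal changes the order of the minimax bias, but does not remove the dependence on dimension.

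THEOREM 3. *Let $r>0$ and $K\ge1+96r^2$. There are positive constants $c,C$, depending only on $r$ and $K$, such that for all $d\ge3$:*

(a) *$B^*\{\mathcal P(r,K),\varepsilon\}\ge c\min(1,\varepsilon\sqrt d)$ for every $\varepsilon$;*

(b) *$B^*\{\mathcal P(r,K),\varepsilon\}\le C\min(1,\varepsilon\sqrt d)$ if either $r\ge54$ or $d\varepsilon\le c$.*

The signals used for (a) are not normal. The bound (b) is attained by a minimum distance functional based on the characteristic function, which uses $r$, $K$ and $\varepsilon$. We have not tried to reduce the constant 54.

## 4. CONCLUDING REMARKS

The inconsistency noticed by Zamar (1989) cannot be repaired while keeping a degree of robustness that is independent of dimension. Suppose that $\delta\{T(F),T(P)\}\le\omega(\varepsilon)$ for all $P\in\mathcal P(r)$ and all $F$ in (3), where $\omega$ does not depend on $d$ and $\omega(0+)=0$. Corollary 1 with $\varepsilon=1/d$ gives

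$$\sup_{P\in\mathcal P(r)}\delta\{T(P),a_0\}\ge c_r-\omega(1/d).$$

For large $d$, such an estimate has bias bounded away from zero at some uncontaminated model. By Theorem 3(a), the same is true over $\mathcal P(r,K)$ when $K\ge1+96r^2$.

The least favourable error distributions depend on $d$ and $\varepsilon$. In Theorem 2 the cumulant of even order $p$ of the jump component is at most $C_p\varepsilon d^{p/2}$. Hence, for $\varepsilon\le d^{-p/2}$, the lower bound persists when the $p$th error moment is bounded by a suitable constant depending only on $p$.

Several questions remain open. For large $r$, Theorems 1 and 2 differ in their dependence on $r$. For $r<54$, Theorem 3 does not determine the order when $\varepsilon$ lies between $c/d$ and $d^{-1/2}$. We do not claim that the sampling term in Theorem 1(c) has the best dependence on $d$, and we have no efficient algorithm for minimizing (4) when $d$ is large.

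## APPENDIX

Auxiliary notation is local to each proof.

### *Proof of Theorem 1*

Under (1), write $Y=\Xi+U$, where $\Xi$ is formed from the signals and $U$ from the errors. These matrices are independent, $a_0'\Xi=0$, and $U$ has independent, identically distributed symmetric entries. For a unit vector $a$ put

$$\zeta=a'\Xi a_0,\qquad S=a'Ua_0+a_0'Ua,\qquad A=a'Ua_0-a_0'Ua .$$

LEMMA 1. *We have $W_P(a,a_0)\ge\operatorname{pr}(|S|<|\zeta|,\ |A|<|\zeta|)$.*

*Proof.* Since $(a'Ya_0)^2-(a_0'Ya)^2=(\zeta+S)(\zeta+A)$,

$$W_P(a,a_0)=E\{\operatorname{sign}(\zeta+S)\operatorname{sign}(\zeta+A)\}.$$

Transposing $U$ changes $(S,A)$ to $(S,-A)$, and negating $U$ changes it to $(-S,-A)$. Neither operation changes the distribution of $(\Xi,U)$. We may therefore average over the signs of $S$ and $A$ separately. For real $y$,

$$\tfrac12\{\operatorname{sign}(\zeta+y)+\operatorname{sign}(\zeta-y)\}=\operatorname{sign}(\zeta)\{1(|y|<|\zeta|)+\tfrac12\,1(|y|=|\zeta|)\}.$$

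Multiplying these expressions for $y=S$ and $y=A$ proves the lemma. □

LEMMA 2. *Let $\delta=\delta(a,a_0)$. Under the assumption of Theorem* 1(a), *$W_P(a,a_0)\ge c_P\delta$ for some $c_P>0$. If $P\in\mathcal P(r)$, then*

$$W_P(a,a_0)\ge c\min(1,r)\min(1,r\delta).$$

*Proof.* Assume that $\delta>0$, and let $\delta v$ be the component of $a$ orthogonal to $a_0$. Then $\zeta=\delta v'\Xi a_0$ and $A/\delta=v'Ua_0-a_0'Uv$. The vector $(S,A/\delta)$ is the difference of two independent copies of a vector $Z$, obtained by replacing $U$ by the matrix of the first $d$ errors. Suppose that there are positive numbers $z,q,M$, not depending on $a$, such that:

(i) $\operatorname{pr}(|v'\Xi a_0|\ge z)\ge q$;

(ii) $Z$ lies in some square of side $M$, parallel to the axes, with probability at least $\frac12$.

Cover the square by $m\le\{1+M/(\delta z)\}(1+M/z)$ disjoint half-open rectangles with sides $\delta z$ and $z$. By the Cauchy–Schwarz inequality, the two copies of $Z$ fall in the same rectangle with probability at least $1/(4m)$. In that event $|S|<\delta z$ and $|A|<\delta z$. By Lemma 1 and independence,

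$$W_P(a,a_0)\ge\frac q4\Big(1+\frac M{\delta z}\Big)^{-1}\Big(1+\frac Mz\Big)^{-1}. \tag{A1}$$

Under the assumption of (a), condition (ii) holds for some $M$ by tightness. For each $v$, the variable $v'\Xi a_0$ is not almost surely zero. Also $\operatorname{pr}(|v'\Xi a_0|>z)$ is lower semicontinuous in $v$. Compactness gives (i), and the first assertion follows from (A1).

If $P\in\mathcal P(r)$, the coordinates of $Z$ have variances at most 4 and 2. Chebyshev's inequality gives (ii) with $M=8$.

For (i), write $v'\Xi a_0=\sum a_{0k}\xi_k$, where the $\xi_k$ are independent and symmetric and $\operatorname{pr}(|\xi_k|\ge r)\ge\frac12$. The variable $\sum a_{0k}^2\,1(|\xi_k|\ge r)$ lies in $[0,1]$ and has mean at least $\frac12$. It is therefore at least $\frac14$ with probability at least $\frac13$. On that event, and given the $|\xi_k|$, the sum $\sum a_{0k}\xi_k$ is a weighted sum of random signs with variance at least $r^2/4$. Its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality its modulus is at least $r/4$ with conditional probability at least $3/16$. Thus (i) holds with $z=r/4$ and $q=1/16$, and (A1) gives the second assertion. □

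*Proof of Theorem 1.* Let $W$ be any criterion with $\sup|W-W_P|\le\eta$. By Lemma 1, $W_P(a_0,b)=-W_P(b,a_0)\le0$ for all $b$, so $\sup_bW(a_0,b)\le\eta$. Along a sequence of vectors $a$ minimizing $\sup_bW(a,b)$, we therefore have $W_P(a,a_0)\le2\eta+o(1)$. The lower bounds in Lemma 2 are continuous in $a$. Hence every limit point satisfies $c_P\delta\le2\eta$. If $P\in\mathcal P(r)$ and $\eta\le c$, it also satisfies $\delta\le C\eta/\min(r,r^2)$. It remains to bound $\eta$.

Under (3), the probability that some of the $2d$ observations comes from $G$ is at most $2d\varepsilon$. So $\sup|W_F-W_P|\le4d\varepsilon$. This proves (b) and the statements about the functional in (a).

For samples, let $N\ge n/(4d)$ be the number of blocks. The sets $\{Y:(a'Yb)^2>(b'Ya)^2\}$ are defined by a polynomial of degree four in $2d$ parameters. They therefore form a class of Vapnik–Chervonenkis dimension at most $Cd$ (Warren, 1968). For a class of dimension $V$, all frequencies in $N$ trials are within $C\{(V+s)/N\}^{1/2}$ of their probabilities, with probability at least $1-e^{-s}$ (Boucheron, Lugosi & Massart, 2013, Chs 6, 13). Replacing $\varepsilon n$ observations changes the criterion by at most $2\varepsilon n/N\le8d\varepsilon$.

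With $s=dt$ we obtain $\eta\le Cd\varepsilon_n$, which proves (c). With no replacements this gives the rate in (a). Almost sure convergence follows from the Borel–Cantelli lemma on taking $t=\log n$. □

For spherical errors, use $\operatorname{sign}(|a'y|-|b'y|)$ in (4), with $y=x_1-x_2$. Take $a'a_0\ge0$, let $\tilde u$ be the difference of the two errors, and put

$$\zeta=a'(X_1-X_2),\qquad S=(a+a_0)'\tilde u,\qquad A=(a-a_0)'\tilde u.$$

The vectors $a\pm a_0$ are orthogonal, so the signs of $S$ and $A$ can again be changed separately. The variance bounds in Lemma 2 still hold, and (i) follows from (2). Now $\eta\le4\varepsilon$, which proves the remark following Theorem 1.

### *Proof of Theorem 2*

We use the standard two-point argument; see Donoho & Liu (1988) and Chen et al. (2018, §5). If $P_0$ and $P_1$ are within total variation distance $\varepsilon$, then $(1-\varepsilon)\max(P_0,P_1)$ has mass at most one. Any distribution above this measure lies in both neighbourhoods. At that distribution, every functional misses one of the two normals by at least half the angle between them. So its maximum bias is at least $\delta(a_0,a_1)/2$.

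*Step 1: The errors.* Fix a symmetric variable $Z$ with variance $\frac12$ and all moments finite, whose characteristic function $g$ vanishes outside an interval $[-L,L]$. For instance, take a density proportional to the squared Fourier transform of a smooth even function of compact support, and rescale.

Fix also a smooth even function $q$ of compact support such that $q(s)=s^2/2$ for $|s|\le L$. Since $q(0)=0$, Fourier inversion gives

$$q(s)=\int(1-\cos sy)\,\kappa(y)\,dy,$$

where $\kappa$ is even and rapidly decreasing. Splitting $\kappa$ into its positive and negative parts gives $q=q_1-q_0$, where each $q_i$ is the exponent of a symmetric compound Poisson distribution.

Put $m=d-2$. For $h>0$, let $J_i$ have characteristic function $\exp\{-(h/m)\,q_i(s\sqrt m)\}$. Then

$$\operatorname{pr}(J_i\ne0)\le Ch/m,\qquad \operatorname{var}(J_i)\le Ch.$$

In model 0, each error coordinate is distributed as $Z+J_0+N(0,h/4)$. In model 1, it is distributed as $Z+J_1$. All summands are independent. Both variances are at most one if $h\le c$.

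*Step 2: Projection on a plane.* Let $\Pi$ be the plane spanned by the orthonormal vectors

$$f_1=e_1,\qquad f_2=2^{-1/2}e_2+(2m)^{-1/2}(e_3+\dots+e_d),$$

where the $e_j$ are the coordinate vectors. Modify each model by deleting $J_i$ from the first two coordinates. This changes its distribution by at most $Ch/m$ in total variation.

Put $\Gamma(s,t)=g(s)\,g(t/\sqrt2)\,g\{t/\sqrt{2m}\}^m$. In the modified models 0 and 1, the characteristic functions of $(f_1'u,f_2'u)$ are respectively

$$\Gamma(s,t)\exp\{-h(s^2+t^2)/8-hq_0(t/\sqrt2)\},\qquad \Gamma(s,t)\exp\{-hq_1(t/\sqrt2)\}.$$

Wherever $\Gamma\neq0$ we have $|t|/\sqrt2\le L$, and hence $q(t/\sqrt2)=t^2/4$. So, for all $s$ and $t$, the first function equals the second multiplied by $\exp\{-h(s^2-t^2)/8\}$.

*Step 3: The signals.* For $0<\theta\le\pi/4$, let $w_0$ and $w_1$ be the unit vectors in $\Pi$ at angles $\pi/4+\theta$ and $\pi/4-\theta$ from $f_1$, measured towards $f_2$. Let $Q$ be the projection on $\Pi^\perp$. In model $i$ take

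$$X\sim N(0,\ 2r^2w_iw_i'+\Lambda Q),\qquad \Lambda\ge2r^2.$$

Then (2) holds, and the two normals are at angle $2\theta$. The characteristic function of $(f_1'X,f_2'X)$ in model 0 is that in model 1 multiplied by $\exp\{r^2(s^2-t^2)\sin2\theta\}$. If $h=8r^2\sin2\theta$, this cancels the factor in Step 2. The projection of $x$ on $\Pi$ then has exactly the same distribution in the two modified models.

Finally, replacing $Qx=QX+Qu$ by $QX$ changes either modified model by at most $E\min(1,\|Qu\|/\sqrt\Lambda)$ in total variation. After this replacement the two distributions coincide. For sufficiently large $\Lambda$, the original models are therefore within $Ch/d$ of each other. The choice $h=\min\{8r^2,\ c\min(1,d\varepsilon)\}$ completes the proof. □

### *Proof of Theorem 3(a)*

Constants may now depend on $r$. We hide the jumps of the errors among similar jumps of the signal.

*Step 1: The two models.* Put

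$$m=d-1,\qquad k=\lceil\sqrt m\,\rceil,\qquad R=(m/k)^{1/2},\qquad f=m^{-1/2}(e_2+\dots+e_d).$$

Let $\Pi$ be the span of $e_1$ and $f$, and let $Q$ be the projection on $\Pi^\perp$. For $j\ge2$,

$$Re_j=RQe_j+f/\sqrt k. \tag{A2}$$

Let $A=48r^2$, $0<\eta\le\frac12\min(1,1/A)$ and $l=A(1-\eta)/(1+\eta)$. Choose orthonormal coordinates in $\Pi$ in which $f=(2,2)'/\sqrt8$, and put

$$w_1=(1,0)'/\sqrt8,\qquad v=f-w_1,\qquad w_0=w_1+\eta v.$$

The sine of the angle between $w_0$ and $w_1$ is at least $\eta$. Direct multiplication shows that, on $\Pi$,

$$\tfrac12l\eta I+l\,w_0w_0'-l(1+5\eta)\,w_1w_1'=A\eta(1-\eta)\,vv'. \tag{A3}$$

In model 0 the error coordinates are $N(0,\frac12+\frac12l\eta)$. In model 1 they are $N(0,\frac12)$ plus $R$ times the difference of two independent Poisson variables with mean $A\eta k/(2m)$. Both variances are at most one.

The signal in model $i$ is the sum of three independent parts. All indices $j,j'$ below are drawn independently and uniformly from $\{2,\dots,d\}$.

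(i) A centred normal vector. Its covariance is $l\,w_0w_0'+2r^2Q$ in model 0, and $l(1+5\eta)w_1w_1'+(2r^2+\frac12l\eta)Q$ in model 1.

(ii) For each sign, a Poisson number of terms $\pm(RQe_j+w_i/\sqrt k)$. The mean number for each sign is $Ak/2$ in model 0 and $A(1-\eta)k/2$ in model 1.

(iii) A number of terms $RQ(e_j-e_{j'})$, this number being uniform on $\{0,\dots,k-1\}$.

The signal lies in the hyperplane spanned by $w_i$ and $\Pi^\perp$. Since $l\|w_i\|^2\ge A/24=2r^2$, part (i) ensures (2). The vector $RQe_j$ has mean zero and covariance $Q/k$. The covariances of the three parts are thus at most $AI$, $AI$ and $I$. Both models therefore belong to $\mathcal P(r,K)$.

*Step 2: Reduction to counts.* Delete the Poisson part of the first error coordinate in model 1. This costs at most $A\eta k/m$ in total variation.

Let $y$ be the projection of $x$ on $\Pi$. Let $M_\pm$ be the total number of terms $\pm RQe_j$ in $x$, including those which come from the errors through (A2). Given $(y,M_+,M_-)$, the vector $Qx$ has the same distribution in both models, because the indices are uniform and the normal parts of $Qx$ have equal covariances. It is therefore enough to compare the distributions $\mu_0,\mu_1$ of $(y,M_+,M_-)$.

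Write convolution of measures on $\Pi\times\mathbb Z^2$ as a product, and let $\|\cdot\|$ denote the variation norm. For $b\in\Pi$, let $Z_+(b)$ and $Z_-(b)$ be the unit masses at $(b/\sqrt k,1,0)$ and $(-b/\sqrt k,0,1)$. Let $\nu_0$ be the unit mass at $w_0$, and let $\nu_1$ put masses $1-\eta$ and $\eta$ at $w_1$ and $f$. For $\theta=0,1$,

$$\mu_\theta=\chi\;N(0,\Sigma_\theta)\;e^{\Lambda(J_+-1)}\,e^{\Lambda(J_--1)},\qquad J_\pm=\int Z_\pm(b)\,\nu_\theta(db),\qquad\Lambda=Ak/2. \tag{A4}$$

Here $\chi$ is uniform on the points $(0,j,j)$ with $0\le j<k$. Also $\Sigma_\theta\ge I/2$, and $\Sigma_0-\Sigma_1=A\eta(1-\eta)vv'$ by (A3). For $0<\theta<1$, define $\mu_\theta$ by (A4), interpolating $\nu_\theta$ and $\Sigma_\theta$ linearly.

*Step 3: The distance.* Let $\partial_v$ denote differentiation in $y$ along $v$. Then

$$\frac{d\mu_\theta}{d\theta}=\Big[-\tfrac12A\eta(1-\eta)\partial_v^2+\Lambda\int\{Z_+(b)+Z_-(b)\}(\nu_1-\nu_0)(db)\Big]\mu_\theta .$$

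By Taylor's formula, there is a probability measure $\pi$ on $[0,1]$ such that, for every smooth $g$,

$$(1-\eta)g(0)+\eta g(1)-g(\eta)=\tfrac12\eta(1-\eta)\int g''\,d\pi.$$

Apply this along the segment $b=w_1+sv$, and write $Z_\pm=Z_\pm(w_1+sv)$. We obtain

$$\frac{d\mu_\theta}{d\theta}=\tfrac14A\eta(1-\eta)\int(Z_++Z_--2)\,\partial_v^2\mu_\theta\;\pi(ds).$$

Now use the identity

$$Z_++Z_--2=(Z_+Z_--1)-(Z_+-1)(Z_--1).$$

Since $Z_+Z_-$ is the unit mass at $(0,1,1)$, we have $\|(Z_+Z_--1)\chi\|=2/k$. The normal factor in (A4) contains three factors $\gamma=N(0,I/6)$. One of them absorbs the derivative, since $\|\partial_v^2\gamma\|\le C$. Each of the other two is used in the bound

$$\|(Z_\pm-1)\gamma\,e^{\Lambda(J_\pm-1)}\|\le\|(Z_\pm-J_\pm)\gamma\|+\|(J_\pm-1)e^{\Lambda(J_\pm-1)}\|\le Ck^{-1/2}.$$

The first term on the right compares shifts of $\gamma$ by amounts $O(k^{-1/2})$. The second is at most $E|N/\Lambda-1|\le\Lambda^{-1/2}$, where $N$ is Poisson with mean $\Lambda$.

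It follows that $\|d\mu_\theta/d\theta\|\le C\eta/k$. The two models are thus within $C\eta(1/k+k/m)\le C\eta/\sqrt d$ in total variation. Take $\eta=c\min(1,\varepsilon\sqrt d)$ and apply the two-point argument. □

### *Proof of Theorem 3(b)*

Constants may now depend on $r$ and $K$. We may assume that $\varepsilon$ is below a small constant, since otherwise the bound is trivial.

Put $t_0=\{8(K+1)\}^{-1/2}$. Let $T(F)$ be the normal of any model in $\mathcal P(r,K)$ whose characteristic function is within $3\varepsilon$ of that of $F$ on $\|t\|\le t_0$. Under (3) the true model qualifies. It is enough to prove the following statement. If models 0 and 1 in $\mathcal P(r,K)$ have normals $a$ and $b$, and their characteristic functions are within $6\varepsilon$ on this ball, then $\delta=\delta(a,b)\le C\varepsilon\sqrt d$.

Assume that $\delta>0$. Write $b=a\cos\theta+\delta w$, where $\cos\theta\ge0$ and $w$ is a unit vector orthogonal to $a$. Steps 1 and 2 bound $\delta$ by a weighted sum of smoothed differences between the two error distributions. Steps 3 and 4 bound that sum.

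*Step 1: Logarithms of characteristic functions.* In model $i$, let $\psi_i$ and $\gamma_i$ be minus the logarithms of the squared moduli of the characteristic functions of $X$ and of one error coordinate. Put $H=\gamma_0-\gamma_1$. On the ball, the squared modulus for $x$ is at least $1-\operatorname{var}(t'x)\ge7/8$. So all these functions are twice continuously differentiable there, and uniformly in $t$,

$$\sum_jH(t_j)=\psi_1(t)-\psi_0(t)+O(\varepsilon). \tag{A5}$$

The function $\psi_0$ is constant along $a$, and $\psi_1$ is constant along $b$. If $t^{(i)}$ is the component of $t$ orthogonal to the normal of model $i$, then

$$r^2\|t^{(i)}\|^2/12\le\psi_i(t)\le2K\|t\|^2,\qquad 0\le\gamma_i(s)\le2s^2,\qquad|H''|\le6. \tag{A6}$$

For the first inequality, let $v$ be the unit vector along $t^{(i)}$. By (2) and Chebyshev's inequality, $r\le|v'(X-X^*)|\le(8K)^{1/2}$ with probability at least $\frac14$. Now use $\psi_i(t)\ge E\{1-\cos t'(X-X^*)\}$ and $1-\cos y\ge y^2/3$ for $|y|\le1$. The upper bounds on $\psi_i$ and $\gamma_i$ follow from $-\log(1-y)\le2y$ for $0\le y\le\frac18$. Finally, $g=e^{-\gamma_i}$ satisfies $g\ge7/8$, $(g')^2\le\frac12$ and $|g''|\le2$, so that $|\gamma_i''|\le3$.

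Choose $L\ge8$, depending only on $r$ and $K$, such that

$$L^{-2}\{r^2(L/2-4)^2/6-64K\}\ge r^2/30. \tag{A7}$$

Replace $\psi_i(t)$ by $\lambda^{-2}\psi_i(\lambda t)$, where $\lambda=t_0/(4L)$, and rescale $\gamma_i$ and $H$ in the same way. Then (A5) and (A6) hold on $\|t\|\le4L$.

We next show that $\cos\theta\ge\frac12$. If $r\ge54$, take $t=b$ in (A5). This gives $r^2\delta^2/12\le2+C\varepsilon$, which suffices. If $d\varepsilon\le c$, evaluate $\sum_{j,k}H(a_kb_j)$ in two ways by (A5). The points $t=a_kb$ show that it is at most $-r^2\delta^2/12+Cd\varepsilon$. The points $t=b_ja$ show that it is at least $-Cd\varepsilon$. Hence $\delta^2\le Cd\varepsilon$, which again suffices.

*Step 2: The basic inequality.* Put

$$\sigma_j^2=d^{-1}+a_j^2+b_j^2+w_j^2,\qquad\alpha=\max_j\min(|a_j|,|b_j|),\qquad y_j=\min(\sigma_j,\alpha).$$

Then $\sum\sigma_j^2=4$. Also $\frac12\le\sum a_jb_j\le\alpha\sum(|a_j|+|b_j|)\le2\alpha\sqrt d$, so that $y_j^2\ge1/(16d)$.

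Let $U_1,U_2,\dots$ be uniform on $[0,1]$, and let $V,V_1,V_2$ each be distributed as the difference of two independent such variables. All of these are independent. Define

$$Z=yV_1+aU_1+bU_2+LwV_2,\qquad h_j=E\,H''(Z_j).$$

Apply the functional $g\mapsto E\,\partial_a\partial_wg(Z)$ to (A5). This functional is $1/L$ times an average of mixed differences with steps $a$ and $Lw$, so the remainder stays $O(\varepsilon)$. Since $\partial_a\psi_0=0$ and $\partial_a\psi_1=-\tan\theta\,\partial_w\psi_1$,

$$\sum a_jw_jh_j=-\tan\theta\;E\,\partial_w^2\psi_1(Z)+O(\varepsilon).$$

Given $t=Z-LwV_2$, which has norm at most 4, the conditional mean of $\partial_w^2\psi_1(Z)$ is

$$L^{-2}\{\psi_1(t+Lw)+\psi_1(t-Lw)-2\psi_1(t)\}.$$

The component of $w$ orthogonal to $b$ has norm $\cos\theta\ge\frac12$. By (A6) and (A7), the displayed quantity is at least $r^2/30$. As $\sum a_jw_j=0$, we conclude that, for every real $h$,

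$$r^2\delta/30\le\sum|a_jw_j|\,|h_j-h|+C\varepsilon. \tag{A8}$$

*Step 3: Two bounds on the variation of $H''$.* We remove both signals by differencing, as in the proof of the Darmois–Skitovich theorem (Kagan, Linnik & Rao, 1973, Ch. 3). Write $\Delta_zH(s)=H(s+z)-H(s)$. For $|\beta_1|,|\beta_2|\le1$ and $\|t\|\le4L-2$, equation (A5) gives

$$\Big|\sum_j\Delta_{\beta_1a_j}\Delta_{\beta_2b_j}H(t_j)\Big|\le C\varepsilon. \tag{A9}$$

For the first bound, let $0<z\le\alpha$ and $|s|\le4L-2$, and put

$$m_z(s)=E\,H''(s+zV)=-z^{-2}\Delta_z\Delta_{-z}H(s).$$

Let $j$ attain the maximum defining $\alpha$. In (A9) take $\beta_1=z/a_j$, $\beta_2=-z/b_j$ and $t=se_j$. Only the $j$th term depends on $s$, so the oscillation of $m_z$ is at most $C\varepsilon/z^2$. Moreover $E\,m_z(\alpha V)=E\,m_\alpha(zV)$. Hence, whenever $h$ is an average of values of $m_\alpha$,

$$|m_z(s)-h|\le C\varepsilon/z^2. \tag{A10}$$

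For the second bound, put

$$\tau_j^2=\frac{|a_j|}{\sigma_j\sqrt d},\qquad\rho_j=\max(\sigma_j,\tau_j)\le2,\qquad g_j(s)=E\,H''(s+a_jU_1+b_jU_2).$$

Let $\omega_j$ be the oscillation of $g_j$ on the interval $I_j=\{s:|s|\le(L+1)\rho_j\}$. With $\beta_1=\beta_2=1$, (A9) reads $|\sum a_jb_jg_j(t_j)|\le C\varepsilon$.

Let $S$ be a set of indices with $\sum_S\rho_j^2\le8$. Put $t_j=0$ outside $S$. For $j\in S$, choose $t_j\in I_j$ first to maximize and then to minimize $a_jb_jg_j$. Both vectors have norm at most $(L+1)\sqrt8\le4L-2$. Subtraction gives $\sum_S|a_jb_j|\omega_j\le C\varepsilon$.

An arbitrary set $S$ can be split into at most $1+\frac14\sum_S\rho_j^2$ sets of this kind. So in general

$$\sum_S|a_jb_j|\omega_j\le C\varepsilon\Big(1+\sum_S\rho_j^2\Big).$$

Given weights $0\le p_j\le16$, apply this to $S=\{j:p_j>z\}$ and integrate over $0<z<16$. The result is

$$\sum p_j|a_jb_j|\omega_j\le C\varepsilon\Big(1+\sum p_j\rho_j^2\Big). \tag{A11}$$

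*Step 4: Summation.* Call $j$ regular if $|a_j|>4\delta|w_j|$. For such an index, $|a_j|/4\le|b_j|\le5|a_j|/4$, and hence $|a_j|+|b_j|\le9\alpha$. Let $J$ be the set of regular indices with $\tau_j>y_j$.

Take $p_j=1/(d\tau_j^2)$ on $J$ and $p_j=0$ elsewhere. On $J$ we have

$$p_j\le16,\qquad p_j\rho_j^2\le16\sigma_j^2+d^{-1},\qquad p_j|a_jb_j|=\frac{\sigma_j|b_j|}{\sqrt d}\ge\frac{|a_jw_j|}{4\sqrt d}.$$

Thus (A11) gives

$$\sum_J|a_jw_j|\,\omega_j\le C\varepsilon\sqrt d. \tag{A12}$$

We now choose $h$. If some regular index has $\tau_j>\alpha$, let $l$ be such an index with the smallest $\omega_l$, and put $h=E\,g_l(\alpha V)$. Otherwise put $h=m_\alpha(0)$. In both cases $h$ is an average of values of $m_\alpha$. We claim that every regular index satisfies

$$|h_j-h|\le C\varepsilon/\tau_j^2+2\omega_j\,1(j\in J). \tag{A13}$$

Observe that $h_j$ is an average of values of $m_{y_j}$, and also an average of values of $g_j$ on $I_j$. There are three cases.

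(i) If $\tau_j\le y_j$, apply (A10) with $z=y_j$.

(ii) If $y_j<\tau_j\le\alpha$, then $h_j$ is within $\omega_j$ of $E\,g_j(\tau_jV)$. The latter is an average of values of $m_{\tau_j}$, so (A10) applies with $z=\tau_j$.

(iii) If $\tau_j>\alpha$, then $I_j$ and $I_l$ both contain $[-9\alpha,9\alpha]$. The number

$$E\,g_j(a_lU_3+b_lU_4)=E\,g_l(a_jU_3+b_jU_4)$$

is therefore within $\omega_j$ of $h_j$, and within $\omega_l\le\omega_j$ of $h$.

This proves (A13). Since $|a_jw_j|/\tau_j^2\le\sigma_j^2\sqrt d$, it follows from (A12) and (A13) that the regular indices contribute at most $C\varepsilon\sqrt d$ to (A8).

Over the remaining indices, $\sum|a_jw_j|\le4\delta$. For each of them, (A6) and (A10) with $z=y_j$ give $|h_j-h|\le\min(12,Cd\varepsilon)$. If $r\ge54$, or if $d\varepsilon$ is small enough, their total contribution is thus at most $r^2\delta/60$. Substitution in (A8) gives $r^2\delta/60\le C\varepsilon\sqrt d$. □

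## REFERENCES

BIRGÉ, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahr. verw. Geb.* **65**, 181–237.

BOUCHERON, S., LUGOSI, G. & MASSART, P. (2013). *Concentration Inequalities.* Oxford University Press.

CHEN, M., GAO, C. & REN, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **46**, 1932–60.

CHENG, C.-L. & VAN NESS, J. W. (1992). Generalized M-estimators for errors-in-variables regression. *Ann. Statist.* **20**, 385–97.

DONOHO, D. L. & LIU, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* **16**, 552–86.

FEKRI, M. & RUIZ-GAZEN, A. (2004). Robust weighted orthogonal regression in the errors-in-variables model. *J. Mult. Anal.* **88**, 89–108.

HE, X. & LIANG, H. (2000). Quantile regression estimates for a class of linear and partially linear errors-in-variables models. *Statist. Sinica* **10**, 129–40.

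KAGAN, A. M., LINNIK, YU. V. & RAO, C. R. (1973). *Characterization Problems in Mathematical Statistics.* New York: Wiley.

MARONNA, R. A. (1976). Robust M-estimators of multivariate location and scatter. *Ann. Statist.* **4**, 51–67.

NGHIEM, L. H., BYRD, M. C. & POTGIETER, C. J. (2020). Estimation in linear errors-in-variables models with unknown error distribution. *Biometrika* **107**, 841–56.

NORDHAUSEN, K. & TYLER, D. E. (2015). A cautionary note on robust covariance plug-in methods. *Biometrika* **102**, 573–88.

VIRTA, J. (2018). On characterizations of the covariance matrix. arXiv:1810.01147, revised version.

WARREN, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Am. Math. Soc.* **133**, 167–78.

WELLMANN, R. & MÜLLER, C. H. (2010). Depth notions for orthogonal regression. *J. Mult. Anal.* **101**, 2358–71.

ZAMAR, R. H. (1989). Robust estimation in the errors-in-variables model. *Biometrika* **76**, 149–60.

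ZAMAR, R. H. (1992). Bias robust estimation in orthogonal regression. *Ann. Statist.* **20**, 1875–88.
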